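\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for Independent Subnet Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent subnet training (IST) trains a neural network through randomly sampled subnetworks. Its convergence theorem, due to Yuan et al., models the method as stochastic gradient descent on randomly masked weights. Masking biases the gradient. The original proof passes through three lemmas and then controls the bias with two additional assumptions.

We give a half-page proof that needs no separate estimate of the bias. After completing the square in the smoothness inequality, the stochastic gradient appears reflected about its mean, and this reflection preserves its second moment. We obtain the original rate and constants, without the two additional assumptions and without the error term that they contribute.
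\end{abstract}

\section{Introduction}

When a neural network is trained on machines with little memory or slow links, sending the whole model to every worker is expensive. Independent subnet training (IST), introduced by Yuan, Wolfe, Dun, Tang, Kyrillidis and Jermaine \cite{yuan}, sends each worker a random subnetwork instead. Their main theorem concerns a sequential model of the method, which alternates random masking with a step of stochastic gradient descent (SGD). It shows that the smallest expected squared gradient norm over $T$ steps is $O(1/T)$ plus an explicit error floor.

The difficulty is that an unbiased mask need not give an unbiased gradient. The proof in \cite{yuan} assumes that the bias has norm at most $B$ and that the loss is $Q$-Lipschitz, and it adds a multiple of $BQ$ to the floor.

\medskip\noindent\textbf{The reflected gradient.}
We compare each IST step with the exact gradient step of twice the step size. If $g$ is the full gradient and $g_i$ the sampled one, the difference between the two steps contains $2g-g_i$, the reflection of $g_i$ about its mean. Since
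\[
\E\|2g-g_i\|^2=\E\|g_i\|^2,
\]
a single second-moment estimate controls the whole step, bias included.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove the theorem of \cite{yuan} with the same step size and constants by one direct computation (Appendix~\ref{A:proof}). The only outside result used is the quadratic upper bound for smooth functions.
\item We remove the Lipschitz assumption, the bias assumption and the $BQ$ term. The norm-condition corollary of \cite{yuan} follows with no second argument.
\item We note that the original assumptions cannot all hold on the whole parameter space. Ours can, including for nonconvex losses.
\end{itemize}

\section{Convergence via Reflected Gradients}

\subsection{Methodology}\label{S:method}

\noindent\textbf{Notation.}
The loss is $\ell=\frac1n\sum_{i=1}^n\ell_i$ on $\mathbb{R}^p$, and $w^\star$ is a global minimizer. All norms are Euclidean. Fix a keep probability $\xi\in(0,1]$ and put $\omega=(1-\xi)/\xi$.

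\medskip\noindent\textbf{The Recursion.}
The random mask $\mathcal{M}$ multiplies each coordinate by $1/\xi$ with probability $\xi$, and by $0$ otherwise. These choices may be dependent across coordinates, and a fixed set of coordinates may be exempt from masking. Starting from a fixed $w_0$, the recursion of \cite{yuan} is
\begin{equation}\label{eq:rec}
z_t=\mathcal{M}(w_t),\qquad w_{t+1}=z_t-\eta\nabla\ell_{i_t}(z_t),
\end{equation}
where $i_t$ is uniform on $\{1,\dots,n\}$. As in the original proof, the mask and the index are drawn independently of each other and of the past.

\medskip\noindent\textbf{Assumptions.}
We keep Assumptions 1, 3 and 4 of \cite{yuan}. The last two are needed only on a set $\mathcal{W}\subseteq\mathbb{R}^p$ that contains all possible iterates $w_0,\dots,w_T$. The choice $\mathcal{W}=\mathbb{R}^p$ gives their original form.

\begin{assumption}[Smoothness]\label{as:smooth}
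Each $\nabla\ell_i$ is $L_i$-Lipschitz on $\mathbb{R}^p$. We write $L=L_{\max}=\max_iL_i>0$.
\end{assumption}

\begin{assumption}[Error bound]\label{as:eb}
For some $\mu>0$, every $w\in\mathcal{W}$ satisfies $\|\nabla\ell(w)\|\ge\mu\|w-w^\star\|$.
\end{assumption}

\begin{assumption}[Second moment]\label{as:var}
For some $M,M_f\ge0$, every $w\in\mathcal{W}$ satisfies
\[
\frac1n\sum_{i=1}^n\|\nabla\ell_i(w)\|^2\le M+M_f\|\nabla\ell(w)\|^2.
\]
\end{assumption}

\subsection{Additional Considerations}

\noindent\textbf{Where the Assumptions Hold.}
On all of $\mathbb{R}^p$, the error bound forces $\nabla\ell$ to be unbounded. Two hypotheses of \cite{yuan} force it to be bounded. One is $Q$-Lipschitz continuity. The other is $M_f<1$, which gives $\|\nabla\ell\|^2\le M/(1-M_f)$ by Jensen's inequality. The original theorem therefore has content only when these conditions are read on a smaller region, such as the set of iterates. Our proof makes no use of this conflict. It covers the restricted reading through $\mathcal{W}$. It also applies globally, because it involves no $Q$ and allows $M_f\ge1$.

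\medskip\noindent\textbf{Scope.}
Like the original, our theorem is about the recursion \eqref{eq:rec}, which has one mask and one gradient step per round. It still requires $\omega=O(\mu^2/L^2)$.

\subsection{Analysis}

\noindent\textbf{Convergence Guarantees.}
Take $\eta=1/(2L)$ and define
\begin{equation}\label{eq:const}
\alpha=\frac1{2L}\Big(1-\frac{M_f}2\Big)-\frac{5L\omega}{2\mu^2},
\qquad
C=\frac{5L\omega}2\|w^\star\|^2+\frac M{4L}.
\end{equation}
Whenever $\alpha>0$, the time average of $\E\|\nabla\ell(w_t)\|^2$ is at most $C/\alpha+O(1/T)$. The floor in \cite{yuan} is $\big(C+\frac{BQ}{2L}\big)/\alpha$. Precise statements are in Appendix~\ref{A:conv}.

\medskip\noindent\textbf{Why the Bias Term Disappears.}
The smoothness inequality has a linear term and a quadratic term, and the gradient error $\nabla\ell_{i_t}(z_t)-\nabla\ell_{i_t}(w_t)$ enters both. In \cite{yuan} it is bounded by smoothness in the quadratic term, and again through $B$ and $Q$ in the linear term. Completing the square absorbs the linear term into the quadratic one. Inside the square, the only change is that $-g_i$ becomes $2g-g_i$. These two vectors have the same second moment, so the estimate that handled the quadratic term now handles both terms with no loss in the constants.

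\section{Examples}

\noindent\textbf{A Nonconvex Loss.}
On $\mathbb{R}$, let $\ell_i(w)=\frac12w^2-2\cos w+a_iw$ with $\sum_ia_i=0$. Then $\ell$ is nonconvex, since $\ell''(\pi)=-1$. For $w\ne0$ we have $(\sin w)/w\ge-1/\pi$, so $\ell'(w)/w\ge1-2/\pi>1/3$. Our assumptions hold on all of $\mathbb{R}$ with $w^\star=0$, $L=3$, $\mu=1/3$, $M_f=1$ and $M=\frac1n\sum_ia_i^2$. Moreover, $\alpha>0$ when $\omega<1/810$.

\medskip\noindent\textbf{Both Remaining Error Terms Are Needed.}
Let $\ell_i(w)=\frac12\|w-a_i\|^2$, mask every coordinate, and take $\omega<1/10$. Then $w^\star=\frac1n\sum_ia_i$, $L=\mu=M_f=1$ and $M=\frac1n\sum_i\|a_i-w^\star\|^2$. The gradient $u_t=w_t-w^\star$ satisfies
\[
2u_{t+1}=u_t+(z_t-w_t)+(a_{i_t}-w^\star).
\]
Given $w_t$, the last two summands are independent and centered. Hence $\E u_t=2^{-t}u_0$ and
\[
4\,\E\|u_{t+1}\|^2=\E\|u_t\|^2+\omega\,\E\|u_t+w^\star\|^2+M.
\]
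It follows that
\[
\lim_{t\to\infty}\E\|\nabla\ell(w_t)\|^2=\frac{\omega\|w^\star\|^2+M}{3-\omega},
\qquad\text{while}\qquad
\frac C\alpha=\frac{10\,\omega\|w^\star\|^2+M}{1-10\,\omega}.
\]
So neither term of $C$ can be dropped from the bound on the time average.

\section{Related work}

The closest work is the original proof \cite[Appendix C]{yuan}, which is the only earlier proof of the theorem that we know. It builds on the analysis of gradient descent with compressed iterates by Khaled and Richt\'arik \cite{gdci} for strongly convex losses. We reuse two of their steps, which also appear in \cite{yuan}. One separates the gradient error from the rest of the update, so that unbiasedness of the mask cancels a cross term \cite[Lemma 3]{gdci}. The other bounds $\|w\|^2$ through $\|w-w^\star\|^2$ and $\|w^\star\|^2$ \cite[Lemma 1]{gdci}. Both are carried out in full below.

Completing the square is standard for inexact gradients. Our inequality \eqref{eq:square} is the case of step size $1/L$ in Lemma 2 of Li et al.\ \cite{page}. Ajalloeian and Stich \cite{biased} give a related descent inequality for biased SGD, under an assumed bound on the bias. What we add is the observation that, at the step size of \cite{yuan}, the completed square contains a reflected gradient. This makes any hypothesis on the bias unnecessary while keeping the constants.

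Later analyses change the assumptions or the recursion. Chraibi et al.\ \cite{chraibi} treat compressed iterates of maps that contract in mean square up to an additive error. Mohtashami et al.\ \cite{masked} compute gradients at perturbed weights but apply them to the unperturbed weights. Liao and Kyrillidis \cite{liao} study overparameterized networks with one hidden layer, and Demidovich et al.\ \cite{mast} minimize the expected masked loss. Shulgin and Richt\'arik \cite{shulgin} analyze a distributed form of IST, mainly for quadratics, without restrictive assumptions on the gradient estimator. They point out that the Lipschitz hypothesis of \cite{yuan} excludes quadratics, and that its condition on $\omega$ permits little masking.

\section{Conclusion}

The convergence theorem for IST follows from one completed square and one second-moment identity. Compared with the original argument, this $i)$ replaces three lemmas and two separate derivations by a single computation, and $ii)$ gives a smaller error floor under fewer assumptions.

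\appendix

\section{The Mask is an Unbiased Estimator}\label{A:mask}

A masked coordinate of value $x$ has mean $x$ and variance $x^2/\xi-x^2=\omega x^2$. An exempt coordinate has mean $x$ and variance $0$. Summing over coordinates gives, for each fixed $w$,
\begin{equation}\label{eq:mask}
\E[\mathcal{M}(w)-w]=0,\qquad \E\|\mathcal{M}(w)-w\|^2\le\omega\|w\|^2,
\end{equation}
with equality when no coordinate is exempt.

\section{Convergence Guarantees}\label{A:conv}

Throughout, $w_t$ follows \eqref{eq:rec} with $\eta=1/(2L)$, and $\alpha$ and $C$ are given by \eqref{eq:const}.

\begin{theorem}\label{thm}
If Assumptions \ref{as:smooth}--\ref{as:var} hold and $\alpha>0$, then
\begin{equation}\label{eq:main}
\min_{0\le t\le T}\E\|\nabla\ell(w_t)\|^2
\le\frac1{T+1}\sum_{t=0}^T\E\|\nabla\ell(w_t)\|^2
\le\frac{\ell(w_0)-\ell(w^\star)}{\alpha(T+1)}+\frac C\alpha.
\end{equation}
\end{theorem}

Part (a) of the next corollary contains Theorem 1 of \cite{yuan}. The full hypotheses of that theorem, including $0<M_f<1$, are listed where it is restated in Appendix C of that paper. There $Q$ is the Lipschitz constant and $B$ is the bound on the bias, while here they are arbitrary. Part (b) gives the norm-condition corollary of \cite{yuan}, without the norm condition.

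\begin{corollary}\label{cor}
Let Assumptions \ref{as:smooth}--\ref{as:var} hold.
\begin{itemize}
\item[(a)] If $M_f\le1$ and $\omega<\mu^2/(10L^2)$, then for all $B,Q\ge0$,
\[
\min_{0\le t\le T}\E\|\nabla\ell(w_t)\|^2
\le\frac{\ell(w_0)-\ell(w^\star)}{\alpha(T+1)}
+\frac1\alpha\Big(\frac{BQ}{2L}+\frac{5L\omega}2\|w^\star\|^2+\frac M{4L}\Big).
\]
\item[(b)] Let $\theta\in[0,1)$ and $\alpha_\theta=\frac1{2L}\big(\frac12-\theta-\frac{M_f}2\big)-\frac{5L\omega}{2\mu^2}$. If $\alpha_\theta>0$, then \eqref{eq:main} holds with $\alpha_\theta$ in place of $\alpha$.
\end{itemize}
\end{corollary}

The proof in \cite{yuan} also requires $\alpha_\theta>0$. This is equivalent to $\omega<\frac{\mu^2}{5L^2}\big(\frac12-\theta-\frac{M_f}2\big)$; the last factor is misprinted there as part of the denominator.

\section{Proof of Convergence Guarantees}\label{A:proof}

\begin{proof}[Proof of Theorem \ref{thm}]
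Condition on $w_t=w$, write $\E_t$ for the conditional expectation, and put $g=\nabla\ell(w)$. Since $\nabla\ell$ is $L$-Lipschitz, we have $\ell(v)\le\ell(w)+\langle g,v-w\rangle+\frac L2\|v-w\|^2$ for all $v$ \cite[Lemma 1.2.3]{nesterov}. Completing the square, with $1/L=2\eta$, gives
\begin{equation}\label{eq:square}
\ell(w_{t+1})\le\ell(w)-\frac1{2L}\|g\|^2+\frac L2\|w_{t+1}-w+2\eta g\|^2.
\end{equation}
By \eqref{eq:rec}, the vector in the last norm is $d+\eta r-\eta e$, where
\[
d=z_t-w,\qquad r=2g-\nabla\ell_{i_t}(w),\qquad e=\nabla\ell_{i_t}(z_t)-\nabla\ell_{i_t}(w).
\]
Each assumption bounds one of these vectors:
\begin{align*}
\|\eta e\|^2&\le\tfrac14\|d\|^2
&&\text{by Assumption \ref{as:smooth},}\\
\E_t\|d\|^2&\le\omega\|w\|^2\le2\omega\big(\|g\|^2/\mu^2+\|w^\star\|^2\big)
&&\text{by \eqref{eq:mask} and Assumption \ref{as:eb},}\\
\E_t\|r\|^2&=\E_t\|\nabla\ell_{i_t}(w)\|^2\le M+M_f\|g\|^2
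&&\text{by Assumption \ref{as:var}.}
\end{align*}
The equality in the last line holds because its two sides differ by $4\|g\|^2-4\langle g,\E_t\nabla\ell_{i_t}(w)\rangle=0$.

The vector $d$ is centered and depends only on the mask, while $r$ depends only on $i_t$. Hence $\E_t\langle d,r\rangle=0$. Using $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$, we get
\[
\frac L2\,\E_t\|d+\eta r-\eta e\|^2
\le L\,\E_t\|d+\eta r\|^2+\frac L4\,\E_t\|d\|^2
=\frac{5L}4\,\E_t\|d\|^2+\frac1{4L}\,\E_t\|r\|^2.
\]
Substituting into \eqref{eq:square} yields
\begin{align*}
\E_t\,\ell(w_{t+1})
&\le\ell(w)-\frac{\|g\|^2}{2L}
+\frac{5L\omega}2\Big(\frac{\|g\|^2}{\mu^2}+\|w^\star\|^2\Big)
+\frac{M+M_f\|g\|^2}{4L}\\
&=\ell(w)-\alpha\|g\|^2+C.
\end{align*}
Take full expectations, which are finite because each iterate has finitely many possible values. Summing over $t=0,\dots,T$ and using $\ell(w_{T+1})\ge\ell(w^\star)$ gives
\[
\alpha\sum_{t=0}^T\E\|\nabla\ell(w_t)\|^2\le\ell(w_0)-\ell(w^\star)+(T+1)\,C.
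\]
Dividing by $\alpha(T+1)$ proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In (a), we have $\alpha>\frac1{4L}-\frac1{4L}=0$, and the added term is nonnegative. In (b), we have $0<\alpha_\theta<\alpha$. In both cases Theorem~\ref{thm} applies and gives a bound that is at least as strong.
\end{proof}

\end{document}
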